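# The Cost of Safe Pricing under Time-of-Use Tariffs with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*— A coordinator who learns demand by posting prices must leave a safety margin below the network's capacity. With one price per user, this margin is known to cost only $\tilde{\mathcal O}(\sqrt T)$ regret. Under a time-of-use tariff, however, a price that clears a margin in one time slot also moves load in the others. We ask which appliances can be priced safely, and at what cost. To every finite catalogue of appliances we attach a polyhedral constant $\kappa$, and we show that the minimax regret with $n$ users and a fixed number of basis functions is $\tilde\Theta(\kappa n\sqrt T)$ for large $T$. This constant equals one exactly for substitutes, but it is exponential in the number of slots for shiftable jobs that run for two consecutive slots. For general rational users with Lipschitz demand, the minimax regret is $\tilde\Theta(nT^{3/4})$ already with two slots. Both effects come from the price floor: permission to undercut it by $\rho$ gives $\tilde{\mathcal O}(n\sqrt{dT}/\rho)$ regret with $d$ slots. One algorithm attains all of these rates.**

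## I. Introduction

Prices are often the only control that a network operator has over its users. Hutchinson, Turan and Alizadeh [1] showed that good prices can be learned from noisy consumption data without overloading the network. Their algorithm selects an optimistic allocation and then raises each user's price until that allocation cannot plausibly be exceeded. It has $\mathcal O(\log(T)\sqrt T)$ regret for arbitrary Lipschitz utilities, time-varying capacities and price floors.

This works because a single price can remove exactly as much consumption as safety requires. In demand response, the application in [1], a household typically faces one price for each slot of the day. A vehicle priced out of one slot charges in another, and a dishwasher priced out of one slot also vacates the next. The displaced load may need room of its own, which displaces further load. We determine how much this process can amplify a safety margin.

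Our results are as follows:

- We extend the algorithm of [1] to $d$ interacting prices per user. It is safe with high probability for arbitrary cross-price effects.
- For every appliance catalogue, we show that a constant $\kappa$ multiplies both the regret of this algorithm and the worst-case regret of every safe policy. The lower bound holds even if each user's response is known up to one scalar.
- With two slots, we determine the minimax regret jointly in $\kappa$, the Lipschitz constant $\Lambda$ of demand, and the room $\rho$ below the floor. For a fixed noise level and number of basis functions, it is $\tilde\Theta(n\min\{\kappa\sqrt T,\sqrt\Lambda\,T^{3/4},\sqrt T/\rho,T\})$.
- We estimate $\kappa$ for common loads. It is small for loads that are only shiftable or only uninterruptible, and it is $2^{\Theta(d)}$ for two-slot jobs that are both.

**Related work:** Three lines of research are closest to this paper.

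1) *Safe pricing:* The journal version [2] of [1] allows constraint coefficients of either sign. Its $\tilde{\mathcal O}(T^{2/3})$ theorems concern one price per user and assume that prices can induce arbitrarily large consumption. Vector prices are treated in [3], with noiseless feedback, smooth strongly concave user utilities and no floor. Thompson sampling over finitely many daily price profiles is studied in [4]. To our knowledge, no earlier work quantifies the effect of complementary slots on safe regret.

2) *Safe linear bandits:* We use the confidence sets and potential argument of [5]. Square-root regret under stage-wise constraints is known when actions can be mixed with, or scaled towards, a safe action [6], [7]. A nonlinear price response offers no such operation. The sharpness constant of [8] also measures the cost of a margin, but for responses that are linear in the action. Our reduction from regret to margins is a standard two-point argument; see [9] for related lower bounds.

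3) *Demand types and condition numbers:* Describing preferences by the directions in which demand can change is due to Baldwin and Klemperer [10], and the cone inclusion in Lemma 1 is a form of their description. The constant $\kappa$ is a one-sided relative of the circuit imbalance measures of linear programming [11]. What is new is that it characterizes the cost of safe learning.

**Paper Organization:** Section II gives the model and Section III the algorithm. Section IV contains the upper and lower bounds, and Section V applies them to household appliances.

**Notations:** Norms are Euclidean unless marked otherwise, $\|z\|_V^2=z^\top Vz$, and $[n]=\{1,\dots,n\}$. Vector inequalities and the positive part $z_+$ are entrywise. The vector $z_J$ agrees with $z$ on $J$ and is zero elsewhere. We write $e_s$ for the unit vectors, $\mathbf 1$ for their sum, and $\operatorname{clip}$ for projection onto $[0,1]$. A tilde on $\mathcal O$ or $\Theta$ hides logarithmic factors.

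## II. Problem Setup

There are $n$ users, $T$ days and $d$ slots per day. Prices lie in $P=[0,1]^d$, normalized so that $0$ is the floor and $1$ suppresses consumption. The case $d=1$ is the model of [1].

### A. The Individual User Problem

On day $t$, user $i$ is shown prices $\gamma_i^t\in P$ and consumes
$$x_i^t=H_i(\gamma_i^t)\theta_i^*\in\mathbb R_+^d .$$
The columns of $H_i$ are known basis functions, and $\theta_i^*$ is unknown. The coordinator observes $\bar x_i^t=x_i^t+\mu_i^t$.

**Assumption 1.** *Each $H_i:P\to\mathbb R_+^{d\times m}$ is continuous with $\|H_i(\gamma)\|_F\le L$, and its row $s$ vanishes when $\gamma_s=1$. Each $\theta_i^*$ lies in $C^0=\{\theta\in\mathbb R_+^m:\|\theta\|\le S\}$.*

**Assumption 2.** *Order the noise entries by day, user and slot. Each is conditionally $\sigma$-subgaussian given the earlier entries and all prices and capacities up to the current day.*

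We next describe responses that arise from appliances. A *menu* is a finite set $Z\subset\mathbb R_+^d$ of load profiles that contains $0$. An appliance has values $(r_a)_{a\in Z}$, with $r_0=0$, and runs the profile $a$ that maximizes $r_a-\gamma^\top a$. A *population* is a finite measure on value vectors under which, for each $\gamma$, the maximizer is almost surely unique. Its response is the integral of the maximizer. This response is continuous by dominated convergence, and it is the negative gradient of the aggregate surplus, which is convex. For example, logistic values on the menu $\{0,1\}$ give the logistic basis functions of [1].

A *catalogue* $\mathcal Z$ is a finite family of menus that includes the single-slot menus $\{0,e_s\}$. A response is *generated by* $\mathcal Z$ if it is a finite sum of responses of populations with menus in $\mathcal Z$. Let $D$ be the set of nonzero differences of two profiles from a common menu, and let
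$$\mathcal K(u)=\operatorname{cone}\{v\in D: v^\top u>0\}.$$
We define the *spillover constant* of the catalogue as
$$\kappa(\mathcal Z)=\sup\big\{\|z\| : u\ge0,\ z\ge 0,\ z\in\mathcal K(u),\ \|z_{\operatorname{supp}u}\|\le1\big\}. \tag{1}$$
Here $u$ is a price increase and $z$ is the load that it removes. Thus $\kappa$ compares the load lost in all slots with the load lost where prices rose. It does not depend on the appliances' values, and $u=z=e_1$ shows that $\kappa\ge1$.

**Lemma 1.** *The supremum in (1) is finite and attained. If $h$ is generated by $\mathcal Z$ and $\gamma,\gamma+u\in P$, then $h(\gamma)-h(\gamma+u)\in\mathcal K(u)$.*

*Proof:* Fix $u$ and write a feasible $z$ as $\sum_v\alpha_vv$, with $\alpha_v\ge0$ and $v^\top u>0$. Then $\sum_v\alpha_vv^\top u=z^\top u\le\|u\|$, so the feasible $z$ form a compact set. Only finitely many such sets occur as $u$ varies, which proves the first claim.

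If an appliance strictly prefers $a$ at $\gamma$ and $a'\neq a$ at $\gamma+u$, adding the two preference inequalities gives $(a-a')^\top u>0$. Integrating over appliances proves the second claim. ∎

We consider three conditions, each imposed on all users.

- **(C1) Catalogue.** Every column of $H_i$ is generated by $\mathcal Z$.
- **(C2) Rational Lipschitz demand.** For every $\theta\in C^0$, the map $H_i(\cdot)\theta$ is $\Lambda$-Lipschitz and is the negative gradient of a convex function on the interior of $P$.
- **(C3) Law of demand.** Every column $h$ of $H_i$ satisfies $(h(\gamma)-h(\gamma'))^\top(\gamma'-\gamma)\ge0$.

Each of (C1) and (C2) implies (C3).

### B. The Central Coordinator's Problem

The coordinator knows matrices $A_i\in\mathbb R_+^{p\times d}$ and learns the capacities $c^t\in\mathbb R_+^p$ before pricing day $t$. With high probability, it must satisfy
$$\sum_{i=1}^nA_ix_i^t\le c^t\qquad\text{for all }t\in[T]. \tag{2}$$

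**Assumption 3.** *The utilities $f_i:\mathbb R^d\to\mathbb R$ are known and $M$-Lipschitz.*

Fix $\rho\in[0,1)$. Let $F^t$ be the maximum of $\sum_if_i(H_i(\gamma_i)\theta_i^*)$ over prices $\gamma_i\in[\rho,1]^d$ that respect the capacities $c^t$. The regret is
$$R_T=\sum_{t=1}^T\Big(F^t-\sum_{i=1}^nf_i(x_i^t)\Big).$$
The benchmark of [1] corresponds to $\rho=0$. A positive $\rho$ means that the learner may undercut the benchmark's floor by $\rho$. It also covers the case in which the optimal prices are known to lie at least $\rho$ above the floor.

## III. Safe Multi-Slot Pricing Algorithm

Algorithm 1 keeps the structure of [1]: a confidence set, an optimistic allocation and a pessimistic price. With $H_i^t=H_i(\gamma_i^t)$, let
$$V_i^t=L^2I+\sum_{k=1}^t(H_i^k)^\top H_i^k,\qquad \hat\theta_i^t=(V_i^t)^{-1}\sum_{k=1}^t(H_i^k)^\top\bar x_i^k .$$

**Theorem 1.** *(From Theorem 2 in [5]) Let Assumptions 1 and 2 hold, fix $\delta\in(0,1)$, and set $\sqrt\beta=\sigma\sqrt{m\log(1+T/m)+2\log(n/\delta)}+LS$. With probability at least $1-\delta$,*
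$$\theta_i^*\in C_i^t:=\{\theta\in C^0:\|\theta-\hat\theta_i^t\|_{V_i^t}\le\sqrt\beta\}\quad\text{for all }i\in[n],\ 0\le t\le T. \tag{3}$$

*Proof:* Treat the rows of $H_i^t$ as $d$ successive scalar observations. The cited theorem states that, with probability at least $1-\delta/n$ and for all $t$,
$$\|\theta_i^*-\hat\theta_i^t\|_{V_i^t}\le\sigma\sqrt{\log\det(V_i^t/L^2)+2\log(n/\delta)}+LS .$$
Since $\operatorname{tr}(V_i^t/L^2)\le m+T$, we have $\log\det(V_i^t/L^2)\le m\log(1+T/m)$. A union bound over users finishes the proof. ∎

The algorithm has a discount parameter $\eta\in\{0,\rho\}$. On day $t$ it solves
$$\max_{\gamma_i\in[\eta,1]^d,\ \theta_i\in C_i^{t-1}}\ \sum_if_i(H_i(\gamma_i)\theta_i)\quad\text{s.t.}\quad\sum_iA_iH_i(\gamma_i)\theta_i\le c^t. \tag{4}$$
The feasible set is compact and includes the prices $\gamma_i=\mathbf 1$. Denote a solution by $(\tilde\gamma_i^t,\tilde\theta_i^t)_{i\in[n]}$, and put $\tilde x_i^t=H_i(\tilde\gamma_i^t)\tilde\theta_i^t$.

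Now fix a user and a day, and drop their indices. Let
$$U_s(\gamma)=\max_{\theta\in C_i^{t-1}}[H(\gamma)\theta]_s .$$
The rule in [1] solves $U(\gamma)=\tilde x$, which can be impossible when $d\ge2$. We instead post a price $\gamma\in P$ with
$$\gamma\ge\tilde\gamma-\eta\mathbf 1,\qquad U(\gamma)\le\tilde x,\qquad U_s(\gamma)=\tilde x_s\ \text{ whenever }\gamma_s>\tilde\gamma_s-\eta. \tag{5}$$

**Proposition 1.** *Under Assumption 1, (5) has a solution.*

*Proof:* The map $U$ is continuous. Let $\Pi$ be the projection onto the box $[\tilde\gamma-\eta\mathbf 1,\mathbf 1]\subseteq P$. By Brouwer's theorem, $\gamma\mapsto\Pi(\gamma+U(\gamma)-\tilde x)$ has a fixed point $\gamma$ in this box. If $U_s(\gamma)>\tilde x_s$, then $\gamma_s=1$ and hence $U_s(\gamma)=0$, a contradiction. If $U_s(\gamma)<\tilde x_s$, then $\gamma_s=\tilde\gamma_s-\eta$. ∎

> **Algorithm 1** Safe Multi-Slot Pricing
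>
> **Input:** $\{H_i,f_i,A_i\}_{i\in[n]}$, $L,S,\sigma,\delta,T,\eta$. For $t=1,\dots,T$:
>
> 1. Receive $c^t$ and solve (4).
> 2. For each user $i$, post a solution $\gamma_i^t$ of (5).
> 3. Observe the readings $\bar x_i^t$ and update the sets (3).

Ties are broken lexicographically, and $\mathbf 1$ is posted to everyone if a confidence set is empty. The algorithm does not use $\kappa$ or $\Lambda$. For $d=1$ and $\eta=0$, (5) is the pricing rule of [1].

## IV. Safety and Regret Analysis

Safety requires none of (C1)–(C3).

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 satisfies (2) with probability at least $1-\delta$.*

*Proof:* On the event (3), we have $x_i^t\le U(\gamma_i^t)\le\tilde x_i^t$. The allocation $\tilde x^t$ is feasible by (4), and the $A_i$ are nonnegative. ∎

To state the regret bounds, let
$$W_T=\sqrt{8\beta Tm\log(1+T/m)}=\tilde{\mathcal O}(m\sqrt T).$$
The single-price bound of [1] is of order $nMW_T$.

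**Theorem 3.** *Let Assumptions 1–3 hold. On the event (3), Algorithm 1 satisfies the following.*

*(a) Under (C1) with $\eta=0$: $\ R_T\le nM(1+\kappa(\mathcal Z))W_T$.*

*(b) Under (C2) with $\eta=0$: $\ R_T\le nM\big(W_T+d^{1/4}\sqrt{\Lambda TW_T}\big)$.*

*(c) Under (C3) with $\eta=\rho>0$: $\ R_T\le nM(1+\sqrt d/\rho)W_T$.*

*Proof outline:* In slots whose price was raised, (5) limits the lost load to the width of the confidence interval at the posted price. Each of (C1)–(C3) then controls the loss in the remaining slots. Appendix A gives the full proof.

We now show that these bounds are tight. A *scalar instance* has $m=L=S=M=1$, independent $N(0,\sigma^2)$ noise with $\sigma>0$, and constant individual capacities $x_i^t\le c$. All users share one basis function $h$ and one utility $q^\top x$, where $q\ge0$ and $\|q\|\le1$. A policy may be randomized and may know everything except the scalars $\theta_i^*$. We call it *safe* if it satisfies (2) with probability at least $7/8$ for every $\theta^*\in[0,1]^n$. From here on,
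$$\epsilon=\frac{\sigma}{8\sqrt T},\qquad T\ge\frac{\sigma^2}{16},\qquad\text{so that }\epsilon\le\tfrac12 .$$

**Lemma 2.** *Let $h$ satisfy Assumption 1 with $L=1$, and put $h^\circ=h(\rho\mathbf 1)$. Suppose that, for some $\ell\ge0$ and all $\gamma\in P$,*
$$h(\gamma)\le(1-\epsilon)h^\circ\quad\Longrightarrow\quad q^\top(h^\circ-h(\gamma))\ge\ell. \tag{6}$$
*On the scalar instance with $c=h^\circ/2$ and all $\theta_i^*=1/2$, every safe policy has $R_T\ge nT\ell/4$ with probability at least $1/2$.*

*Proof:* Let $E_i$ be the event that $h(\gamma_i^t)\le(1-\epsilon)h^\circ$ for all $t$. Change $\theta_i^*$ alone to $1/(2-2\epsilon)\le1$. Under this alternative, (2) implies $E_i$, so $E_i$ has probability at least $7/8$.

The parameter moved by at most $\epsilon$. By the chain rule, the Kullback–Leibler divergence between the two laws of the history is at most $T\epsilon^2/(2\sigma^2)=1/128$. Pinsker's inequality then gives $\Pr(E_i^c)\le1/8+1/16$ on the original instance.

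By Markov's inequality, more than half of the $E_i$ fail with probability at most $3/8$. Hence, with probability at least $1/2$, (2) holds and at least $n/2$ of the $E_i$ occur. The benchmark gives each user $q^\top c$. Under (2) no user gets more, and under $E_i$ user $i$ loses at least $\ell/2$ every day. ∎

**Theorem 4.** *Let $\rho=0$ and let $\mathcal Z$ be any catalogue. For all $T\ge T_0(\mathcal Z,\sigma)$, there is a scalar instance satisfying (C1) on which every safe policy has, with probability at least $1/2$,*
$$R_T\ge2^{-8}\,\kappa(\mathcal Z)\,n\sigma\sqrt T .$$

*Proof outline:* We realize a maximizer $(u,z)$ of (1) by appliances. The difficulty is that the policy need not raise prices in the direction $u$. We add base loads that start to respond exactly at $u$, and show that every way of creating the margin either removes about as much load as $u$ does or loses base load instead. Appendix B gives the full proof.

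For fixed $m,L,S,M,\sigma$, the bounds in Theorems 3(a) and 4 differ by a logarithmic factor that depends on neither the catalogue nor $d$. The next result matches all three parts of Theorem 3 at once.

**Theorem 5.** *Let $d=2$, $\kappa_0\ge2$, $\Lambda\ge2$ and $0\le\rho\le1/8$. There is a scalar instance satisfying (C2), and (C1) with $\kappa(\mathcal Z)\le\kappa_0$, on which every safe policy has, with probability at least $1/2$,*
$$R_T\ge2^{-11}\,n\min\Big\{\kappa_0\sigma\sqrt T,\ \sqrt{\Lambda\sigma}\,T^{3/4},\ \frac{\sigma\sqrt T}{\rho},\ T\Big\},$$
*where $1/0=\infty$.*

*Proof:* Let
$$K=\min\Big\{\frac{\kappa_0}2,\ \sqrt{\frac{\Lambda}{4\epsilon}},\ \frac1{8\rho},\ \frac1\epsilon\Big\}\ge1,\qquad v=(1/K,1),\qquad q=(\tfrac12,\tfrac12),$$
and define
$$h(\gamma)=\min\{\tfrac12,1-\gamma_1\}\,e_1+\frac{K\epsilon}4\operatorname{clip}(2-4Kv^\top\gamma)\,v .$$
The first term is a population with menu $\{0,e_1\}$ and values uniform on $(\frac12,1)$. The second has menu $\{0,v\}$ and values uniform on $(\frac1{4K},\frac1{2K})$.

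We have $\|h\|\le\frac12+\frac{\sqrt2}4<1$, and $h_s$ vanishes when $\gamma_s=1$. The Lipschitz constant of $h$ is at most $1+2K^2\epsilon\le\Lambda$. Let $\mathcal Z$ consist of $\{0,v\}$ and the single-slot menus. In (1), $\operatorname{supp}u=\{1\}$ forces $z_2\le Kz_1$, and $\operatorname{supp}u=\{2\}$ forces $z_1\le z_2/K$. Therefore $\kappa(\mathcal Z)\le2K\le\kappa_0$.

Since $v^\top(\rho\mathbf 1)\le1/(4K)$, we have $h^\circ=(\frac12+\frac\epsilon4,\frac{K\epsilon}4)$. If $h(\gamma)\le(1-\epsilon)h^\circ$, then $h_1(\gamma)<\frac12$, which forces $\gamma_1>\frac12$. Then $v^\top\gamma>1/(2K)$ and $h_2(\gamma)=0$. So (6) holds with $\ell=K\epsilon/8$, and Lemma 2 gives $R_T\ge nTK\epsilon/32$. Substituting $K$ and $\epsilon$ proves the claim. ∎

This $h$ is continuous and non-increasing in both prices. Taking $\rho=0$ and large $\kappa_0,\Lambda$ therefore shows that the assumptions of [1], carried over literally to two slots, allow linear worst-case regret.

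The losses are due to safety. If the optimistic prices from (4) are posted directly, the argument of Appendix A gives $R_T\le nMW_T$ for every basis, at the cost of a cumulative deviation $\sum_t\|x_i^t-\tilde x_i^t\|\le W_T$ from feasible allocations.

## V. Application to Demand Response

We now evaluate $\kappa$ for several kinds of appliances. Each catalogue below also contains the single-slot menus. Write $\pi_s=e_s+e_{s+1}$ for a job that runs in two consecutive slots.

**Proposition 2.** *We have $\kappa(\mathcal Z)=1$ if and only if every $v\in D$ has at most one positive entry, which is the substitutes condition of [10]. Moreover:*

| Appliances | Menus | Spillover constant |
|---|---|---|
| Shiftable, one slot | $\{0,e_1,\dots,e_d\}$ | $\kappa=1$ |
| Fixed time, up to $k\le d$ consecutive slots | $\{0,\mathbf 1_I\}$ for each such interval $I$ | $\sqrt k\le\kappa\le2\sqrt k$ |
| Shiftable, two consecutive slots ($d\ge4$) | $\{0,\pi_1,\dots,\pi_{d-1}\}$ | $2^{\lfloor(d-4)/3\rfloor}\le\kappa\le d\,2^d$ |
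| Any on/off profile | $\{0,1\}^d$ | $\kappa=d^{(1/2+o(1))d}$ |

The proof is in Appendix C. The third row describes dishwashers, and its exponential growth comes from a chain reaction in which each displaced job lands across two others. The instances in Theorems 4 and 5 depend on $T$, but this chain reaction can be forced at every horizon on one instance.

**Theorem 6.** *Let $\rho=0$, $d\ge4$ and $K=\lfloor(d-1)/3\rfloor$. There is a scalar instance, consisting only of shiftable two-slot jobs and with utility proportional to total energy, such that for every $T\ge\sigma^2/16$ every safe policy has, with probability at least $1/2$,*
$$R_T\ge\frac n{6d}\min\{2^{K-3}\sigma\sqrt T,\ T\}.$$

*Proof:* For $k\in[K]$, call slots $3k-1$ and $3k$ *block* $k$. Give this block two populations, each of mass $\alpha=1/(3\sqrt d)$. Their first choices are $\pi_{3k-2}$ and $\pi_{3k}$ respectively, with values uniform on $(1.5\cdot4^{-k},2\cdot4^{-k})$. Each first choice uses one slot of block $k$ and no slot of another block.

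For $k<K$, both populations have the fallback $\pi_{3k+2}$, which covers both slots of block $k+1$. Its value is independent and uniform on $(4^{-k},1.5\cdot4^{-k})$. All other nonzero profiles have value $-1$. Every value is below $1$ and no slot carries more than $3\alpha$, so the total response $h$ satisfies Assumption 1 with $L=1$. At price $0$ all jobs run at their first choice, and each block slot carries $\alpha$.

Suppose that $h(\gamma)\le(1-\epsilon)h(0)$. Let $N_k$ be the mass of jobs of block $k$ that are displaced from their first choice. The margin in block $1$ gives $N_1\ge2\epsilon\alpha$. For $k<K$ there are two cases.

1) If $\gamma^\top\pi_{3k+2}\le4^{-k}$, every displaced job of block $k$ takes its fallback. This adds $N_k$ to both slots of block $k+1$. Neither slot may carry more than $\alpha$, so $N_{k+1}\ge2N_k$.

2) Otherwise, one slot of block $k+1$ has a price above $2\cdot4^{-k-1}$. This displaces an entire population, so $N_{k+1}\ge\alpha$.

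By induction, $N_K\ge\alpha\min\{2^K\epsilon,1\}$. Jobs of block $K$ have no fallback, so total energy falls by at least $2N_K$. With $q=\mathbf 1/\sqrt d$, condition (6) holds for $\ell=\frac2{3d}\min\{2^K\epsilon,1\}$, and Lemma 2 applies. ∎

In contrast, Theorem 3(c) bounds the regret for the same appliances by $\tilde{\mathcal O}(n\sqrt{dT}/\rho)$ when the learner may undercut the floor by $\rho$.

## VI. Conclusion

With one price per user, a price floor does not affect the regret bound of [1]. With several prices, it makes the cost of safety depend on how load spills between slots. We characterized this cost for every finite catalogue and showed that the worst-case exponent for rational Lipschitz demand is $3/4$. Room to discount below the floor restores square-root regret with a polynomial dependence on $d$.

We have not shown that the dependence on $m$, or on $d$ in Theorem 3(b) and (c), is optimal. The results are also statistical: (4) is nonconvex, and we give no efficient method for solving (4) or (5).

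## Appendix

### A. Proof of Theorem 3

We work on the event (3). Define the vector of widths at the posted price by
$$[w_i^t]_s=\max_{\theta,\theta'\in C_i^{t-1}}[H_i^t(\theta-\theta')]_s .$$
Let $G=H_i^t(V_i^{t-1})^{-1}(H_i^t)^\top$. Applying Cauchy–Schwarz to each row gives $\|w_i^t\|^2\le4\beta\operatorname{tr}G$. Since $\operatorname{tr}G\le\|H_i^t\|_F^2/L^2\le1$,
$$\operatorname{tr}G\le2\log(1+\operatorname{tr}G)\le2\log\det(I+G)=2\log\frac{\det V_i^t}{\det V_i^{t-1}} .$$
The sum over $t$ telescopes, so $\sum_t\|w_i^t\|^2\le8\beta m\log(1+T/m)$. Two further applications of Cauchy–Schwarz give
$$\sum_t\|w_i^t\|\le W_T,\qquad\sum_t\|w_i^t\|^{1/2}\le\sqrt{TW_T}. \tag{7}$$

Because $\eta\le\rho$, the benchmark prices and the true parameters are feasible in (4). Hence
$$R_T\le M\sum_{i,t}\|\tilde x_i^t-x_i^t\|. \tag{8}$$

Fix $i$ and $t$, drop these indices, and let $\gamma$ be the posted price. Put
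$$u=\gamma-\tilde\gamma,\qquad J=\{s:u_s>-\eta\},\qquad z=H(\tilde\gamma)\tilde\theta-H(\gamma)\tilde\theta .$$
By (5), $H(\gamma)\tilde\theta\le U(\gamma)\le\tilde x$, and the second inequality is an equality on $J$. Also, $\tilde x-x=z+H(\gamma)(\tilde\theta-\theta^*)$. Therefore
$$z\ge0,\qquad\|z_J\|\le\|w\|,\qquad\|\tilde x-x\|\le\|z\|+\|w\|. \tag{9}$$
It remains to bound $\|z\|$.

*(a)* Here $u\ge0$ and $J=\operatorname{supp}u$. Lemma 1 and $\tilde\theta\ge0$ give $z\in\mathcal K(u)$. By (1) and homogeneity, $\|z\|\le\kappa\|z_J\|\le\kappa\|w\|$.

*(b)* We use the cocoercivity inequality $\|z\|^2\le\Lambda z^\top u$ of [12], which holds on the box for the following reason. If the convex potential is smooth, then $z=Qu$, where $Q$ is its average Hessian along the segment from $\tilde\gamma$ to $\gamma$. Since $0\preceq Q\preceq\Lambda I$, we have $Q^2\preceq\Lambda Q$. Mollification removes the smoothness requirement for interior segments, and continuity extends the inequality to $P$. As $0\le u\le\mathbf 1_J$, we obtain
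$$\|z\|^2\le\Lambda\|z_J\|_1\le\Lambda\sqrt d\,\|w\|.$$

*(c)* Here $u_s=-\rho$ outside $J$, and $u_s\le1-\rho$ on $J$. By (C3), $\tilde\theta\ge0$ and $z\ge0$,
$$0\le z^\top u\le\|z_J\|_1-\rho\|z\|_1 .$$
Thus $\|z\|\le\sqrt d\,\|w\|/\rho$.

In each case, (7)–(9) give the stated bound. ∎

### B. Proof of Theorem 4

Let $(u,z)$ attain (1) and put $J=\operatorname{supp}u$, so that $\|z_J\|=1$ and $\|z\|=\kappa$. Write
$$z=\sum_k\alpha_kv_k,\qquad\alpha_k>0,\qquad v_k=a_k-a_k',\qquad v_k^\top u>0,$$
where $a_k$ and $a_k'$ belong to a common menu. Note that $a_k\ne0$. Let $\tau$ be the smallest positive entry of any profile in the catalogue, and let $B$ be the largest $\ell_1$ norm of a profile. Rescale $u$ so that $\|u\|_\infty=\omega:=\tau/(8B)\le1/8$.

*The appliances.* For each $k$, take a population of mass $\alpha_k$ that values $a_k'$ at $\zeta$, values $a_k$ at $\zeta+\xi$, and values all other nonzero profiles at $-1$. Here $\xi$ is uniform on $(0,v_k^\top u)$. If $a_k'=0$ then $\zeta=0$; otherwise $\zeta$ is independent of $\xi$ and uniform on $(\tau/4,\tau/2)$.

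Let $g$ be the total response, and put $y(\gamma)=g(0)-g(\gamma)$. Since $v_k^\top u\le B\omega=\tau/8$, all values are below $\tau$. Hence $g_s(\gamma)=0$ when $\gamma_s=1$.

For $\gamma\in[0,2\omega]^d$ we have $\gamma^\top a_k'\le\tau/4$. So almost every appliance of population $k$ runs $a_k$ or $a_k'$, and it runs $a_k'$ when $\xi<v_k^\top\gamma$. On this cube,
$$y(\gamma)=\sum_k\alpha_k\phi_kv_k,\qquad\phi_k=\operatorname{clip}\Big(\frac{v_k^\top\gamma}{v_k^\top u}\Big).$$
In particular, $y(u)=z$. For every real $r$, $(\operatorname{clip}(r)-1)(r-1)\ge(\operatorname{clip}(r)-1)^2$. Together with Cauchy–Schwarz, this gives on the same cube
$$(y(\gamma)-z)^\top(\gamma-u)\ \ge\ \sum_k\alpha_k(v_k^\top u)(1-\phi_k)^2\ \ge\ \frac{\|y(\gamma)-z\|^2}{B_1}, \tag{10}$$
where $B_1=\sum_k\alpha_k\|v_k\|^2/(v_k^\top u)$.

*The instance.* Let $b=\frac14(z_J+\mathbf 1/\sqrt d)$. In slot $s$, add a single-slot population of mass $b_s$ with values uniform on $(u_s,1)$. These base loads consume $b-\psi(\gamma)$, where
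$$\psi_s(\gamma)=b_s\frac{(\gamma_s-u_s)_+}{1-u_s}.$$
With $\lambda=\epsilon/4$, set
$$h=b-\psi+\lambda g,\qquad q=\tfrac12\big(z/\kappa+\mathbf 1/\sqrt d\big).$$
Then $h$ is generated by $\mathcal Z$, and $h_s$ vanishes when $\gamma_s=1$. Since $\|b\|\le1/2$, we have $\|h\|\le1$ for large $T$. Also $q\ge0$, $\|q\|\le1$ and $q^\top z\ge\kappa/2$.

*The cost of a margin.* Suppose that $h(\gamma)\le(1-\epsilon)h(0)$, and let $\Delta=\|(\gamma-u)_+\|$. Then
$$\lambda y(\gamma)+\psi(\gamma)=h(0)-h(\gamma)\ge\epsilon b\ge\lambda z_J .$$
If $\gamma_s<u_s$, then $s\in J$ and $\psi_s(\gamma)=0$, so $y_s(\gamma)\ge z_s$. Such slots contribute nonpositively to the left side of (10). Hence
$$(y(\gamma)-z)^\top(\gamma-u)\le\|y(\gamma)-z\|\,\Delta .$$
If $\gamma\in[0,2\omega]^d$, then (10) yields $\|y(\gamma)-z\|\le B_1\Delta$. Otherwise $\Delta>\omega$, while $\|y(\gamma)-z\|=\|g(u)-g(\gamma)\|\le2\max_P\|g\|$. In both cases,
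$$\|y(\gamma)-z\|\le B_2\Delta,\qquad B_2=\max\{B_1,\ 2\max\nolimits_P\|g\|/\omega\},$$
and $B_2$ does not depend on $T$.

Finally, $q_s\ge1/(2\sqrt d)$ and $b_s\ge1/(4\sqrt d)$ imply $q^\top\psi(\gamma)\ge\Delta/(8d)$. Therefore
$$q^\top(h(0)-h(\gamma))\ \ge\ \frac{\lambda\kappa}2-\lambda B_2\Delta+\frac\Delta{8d}\ \ge\ \frac{\epsilon\kappa}8$$
once $T$ is large enough that $\lambda\le1/(8dB_2)$. Lemma 2 now gives $R_T\ge nT\epsilon\kappa/32=2^{-8}\kappa n\sigma\sqrt T$. ∎

### C. Proof of Proposition 2

Throughout, $J=\operatorname{supp}u$.

*Substitutes.* Suppose that each $v\in D$ has at most one positive entry. If $u\ge0$ and $v^\top u>0$, this entry lies in $J$. Every nonnegative $z\in\mathcal K(u)$ then vanishes outside $J$, so $\kappa=1$. This includes the first row of the table.

Conversely, suppose that $v\in D$ has $v_r,v_s>0$ with $r\ne s$. Take $u=e_s+\varepsilon\sum_{j:v_j<0}e_j$, with $\varepsilon>0$ small enough that $v^\top u>0$. Then $z=v_+$ lies in $\mathcal K(u)$, because it is $v$ plus nonnegative multiples of unit vectors indexed by $J$. Since $z_r>0$ and $r\notin J$, we get $\kappa>1$.

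*Fixed-time runs.* For the lower bound, take $z=\mathbf 1_I$ with $|I|=k$, and $u=e_s$ with $s\in I$. For the upper bound, $\mathcal K(u)$ is generated by the intervals that meet $J$. If such an interval contains $r\notin J$, it also contains $r^-$ or $r^+$, the nearest points of $J$ on either side of $r$. Hence $z_r^2\le2z_{r^-}^2+2z_{r^+}^2$, where a term is omitted unless that point exists and is within distance $k-1$ of $r$. Each point of $J$ appears for at most $2(k-1)$ values of $r$. Thus $\|z\|^2\le(4k-3)\|z_J\|^2$.

*Upper bounds in the last two rows.* Suppose that $D$ consists of integer vectors of norm at most $R$. Let $(u,z)$ be feasible in (1), and let $V$ have columns $\{v\in D:v^\top u>0\}$. The polyhedron $\{\alpha\ge0:(V\alpha)_J=z_J\}$ contains a representation of $z$, and it is bounded by the proof of Lemma 1. The convex function $\|V\alpha\|$ is therefore maximized at a vertex.

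The nonzero entries of a vertex solve a nonsingular square integer subsystem of order at most $d$, whose right side has norm at most $1$. By Cramer's rule and Hadamard's inequality, each entry is at most $R^{d-1}$. Hence $\kappa\le dR^d$. We take $R=2$ for the third row and $R=\sqrt d$ for the fourth.

*Lower bound for two-slot jobs.* Use the $K$ blocks of Theorem 6. Let $u$ equal $3^{-k}$ on block $k$ and zero outside the blocks. Put $a_k=\pi_{3k+2}$ for $k<K$ and $a_K=0$, and let
$$z=\sum_{k=1}^K2^{k-1}\big[(\pi_{3k-2}-a_k)+(\pi_{3k}-a_k)\big].$$
Each difference has inner product at least $3^{-k}-2\cdot3^{-k-1}>0$ with $u$, so $z\in\mathcal K(u)$. The vector $z$ equals $1$ on block $1$, vanishes on the other blocks, and is nonnegative elsewhere. Its entries $3K-2$ and $3K+1$ are at least $2^{K-1}$. Hence $\kappa\ge\|z\|/\|z_J\|\ge2^{K-1}$.

*Lower bound for on/off profiles.* Here $D=\{-1,0,1\}^d\setminus\{0\}$. Alon and Vu [13] proved that there are invertible $0/1$ matrices $Q$ of order $k$ whose inverse has an entry of magnitude $k^{(1/2+o(1))k}$. Take $k=d-1$, and let that entry lie in column $j$ of $Q^{-1}$.

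Change the signs of columns of $Q$ so that $\alpha=Q^{-1}e_j\ge0$. The set of $u'$ for which all entries of $Q^\top u'$ are positive is open and nonempty, so it contains a vector $u'$ with no zero entry. This vector has $u_j'=(u')^\top Q\alpha>0$. Negate each negative entry of $u'$ together with the corresponding row of $Q$. This preserves both $Q^\top u'$ and the identity $Q\alpha=e_j$.

Append a row of ones to $Q$ to obtain $V$, and let $u=(u',0)$. The columns of $V$ lie in $D$ and have positive inner product with $u$. Therefore $z=V\alpha=(e_j,\|\alpha\|_1)$ is feasible in (1), and $\kappa\ge\|\alpha\|_1\ge d^{(1/2+o(1))d}$. ∎
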